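# Explicit stabilized integrators of orders up to four with optimal real stability intervals for stiff optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** To be used in optimal control, an explicit stabilized Runge–Kutta method needs positive weights and stable internal stages for both the state and the costate. Almuslimani and Vilmart proved such stability for undamped $s$-stage methods of orders one and two, the latter on a real interval of length $\frac23(s^2-1)$. We show that for $p=2,3,4$ and $s\ge4$, the optimal stability polynomial of degree $s$ and order $p$ is realized by an $s$-stage method with positive weights and order $p$ for optimal control. On the linear test equation, its state and costate stages are bounded by an absolute constant on the whole real stability interval. No longer interval is possible, and positive weights exclude order five. With stages bounded by exactly one, we obtain a closed-form undamped method of order two with interval length at least $0.817s^2-3$ for even $s\ge8$, and the existence of methods of order four with quadratically growing intervals. We also extend the theorem of Almuslimani and Vilmart to every damping parameter.

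## 1 Introduction

We study time discretizations of the optimal control problem
$$\min_u\ \Psi(y(T));\qquad \dot y(t)=f(u(t),y(t)),\quad t\in[0,T];\qquad y(0)=y^0, \tag{1}$$
where $f$ and $\Psi$ are smooth and the control $u$ is unconstrained. We are interested in stiff problems, such as semidiscrete diffusion equations, for which the Jacobian of $f$ has large negative eigenvalues.

When (1) is discretized by a Runge–Kutta method, the optimality conditions integrate the costate backward by a second method, called the double adjoint in [3]. Hager [7] showed that the weights must be positive and that additional order conditions appear from order three on. Bonnans and Laurent-Varin [5] identified these with the order conditions of a symplectic partitioned method. For stiff problems, higher orders have been obtained with implicit-explicit schemes [9] and implicit Peer methods [11].

Explicit stabilized methods avoid implicit equations, and their real stability intervals grow quadratically with the number $s$ of stages. For initial value problems, they include the Runge–Kutta–Chebyshev (RKC) methods [16] and the nearly optimal ROCK2 and ROCK4 methods [2, 1]. Recently, order four has also been reached by combining several Gegenbauer recurrences [14], and by solving implicit stages with a stabilized iteration [4]. These constructions are designed for the classical order conditions.

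The closest work is that of Almuslimani and Vilmart [3], who constructed stabilized methods of orders one and two for (1). Without damping, they proved that the stages of the double adjoint are bounded by one on $[-2s^2,0]$ and $[-\frac23(s^2-1),0]$, respectively [3, Theorem 3.6]. They verified the damped case numerically for $s\le200$. They also observed that the double adjoint of ROCK2 is severely unstable internally, and left open the extension to nearly optimal intervals and to order four [3, Remark 2.5].

We prove the following results. All methods have positive weights, orders refer to problem (1), and stability refers, as in [3], to the linear test equation on the negative real axis.

- **Optimal intervals (Theorem 3.6).** For $p=2,3,4$ and $s\ge\max(p,3)$, there is an $s$-stage method of order $p$ whose stability interval is exactly the optimal one for initial value problems. Its state and costate stages are bounded by an absolute constant $C$.
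- **Order two with bound one (Theorem 3.4).** For even $s\ge8$, a closed-form undamped method has all stages bounded by one on an interval of length at least $0.817s^2-3$. Asymptotically this is more than 99% of the optimal length, against 81% in [3].
- **Order four with bound one (Theorem 3.9).** For some $\kappa_0>0$ and all large $s$, there is a method of order four with all stages bounded by one on $[-\kappa_0s^2,0]$.
- **Damping (Corollary 3.3).** The stability theorem of [3] holds for every damping parameter.

The constants $C$ and $\kappa_0$ are neither computed nor optimized, and we report no numerical experiments.

Section 2 collects the order conditions and the tools for internal stability. Section 3 constructs and analyzes the methods. Section 4 proves, for a linear quadratic diffusion problem with smooth data, an error bound that is uniform in the stiffness.

## 2 Preliminaries

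### 2.1 Discretization and order conditions

Let $(A,b)$ be an explicit Runge–Kutta method with stages numbered $0,\dots,s-1$. With $h=T/N$, $t_k=kh$ and $y_0=y^0$, the discrete problem is to minimize $\Psi(y_N)$ subject to
$$y_{ki}=y_k+h\sum_{j<i}a_{ij}f(u_{kj},y_{kj}),\qquad y_{k+1}=y_k+h\sum_ib_if(u_{ki},y_{ki}). \tag{2}$$
Let $H(u,y,\psi)=\psi^Tf(u,y)$, and write $H_{ki}$ for evaluation at $(u_{ki},y_{ki},\psi_{ki})$. For nonzero weights, the optimality conditions are $\nabla_uH_{ki}=0$, $\psi_N=\nabla\Psi(y_N)$ and
$$\psi_{ki}=\psi_{k+1}+h\sum_{j>i}\tilde a_{ij}\nabla_yH_{kj},\qquad \psi_k=\psi_{k+1}+h\sum_ib_i\nabla_yH_{ki},\qquad \tilde a_{ij}=\frac{b_j}{b_i}a_{ji}. \tag{3}$$
The method $(\tilde A,b)$ is the double adjoint. The order $p_{oc}$ for optimal control is the order of the partitioned method (2)–(3). We put
$$c=A\mathbf 1,\qquad d=A^Tb,\qquad \tilde c_i=d_i/b_i.$$

**Theorem 2.1** (Hager [7]; see also [5]). *Assume that the weights are positive.*

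1. *Classical order two implies $p_{oc}\ge2$. Classical order three and $\sum b_i\tilde c_i^2=\frac13$ are equivalent to $p_{oc}\ge3$. For $p_{oc}\ge4$ it is necessary and sufficient to add classical order four and*
$$\sum b_ic_i\tilde c_i^2=\tfrac1{12},\quad \sum b_i\tilde c_i^3=\tfrac14,\quad \sum b_ic_ia_{ij}\tilde c_j=\tfrac5{24},\quad \sum b_i\tilde c_ia_{ij}\tilde c_j=\tfrac18. \tag{4}$$
2. *Let $p_{oc}\ge p$ with $2\le p\le4$. Let (1) have a smooth local minimizer at which the second variation is coercive in the $L^2$ norm of the control. For small $h$, the discrete problem has a strict local minimizer for which $y_k$, $\psi_k$, and the controls obtained by locally minimizing $H(\cdot,y_k,\psi_k)$ have errors $O(h^p)$.*

We use the simplifying assumption
$$d_j=b_j(1-c_j), \tag{5}$$
as Hager did for methods with four stages.

**Lemma 2.2.** *Let $p\in\{3,4\}$. Suppose that the weights are positive, that (5) holds for all $j$, that the quadrature rule $(b_i,c_i)$ is exact for cubics on $[0,1]$, and that the stability function is $e^z+O(z^{p+1})$. Then $p_{oc}\ge p$.*

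*Proof.* Since $\tilde c_i=1-c_i$, the quadrature rule gives all conditions involving only $b$, $c$ and $\tilde c$. The stability function gives $b^TAc=\frac16$ and, for $p=4$, $b^TA^2c=\frac1{24}$. For $p=4$, (5) then yields
$$\sum b_ia_{ij}c_j^2=\tfrac13-\tfrac14,\qquad \sum b_ic_ia_{ij}c_j=\tfrac16-\tfrac1{24}=\tfrac18,$$
which completes classical order four. The last two sums in (4) equal $\frac13-\frac18$ and $\frac12-\frac13-\frac16+\frac18$, as required. ∎

**Remark 2.3.** Two classical facts delimit the problem. First, if some $b_i$ is negative, the discretization $h\sum b_i|u_{ki}|^2$ of $\int|u|^2dt$ has no local minimizer.

Second, an explicit method with positive weights has order at most four; see [10]. Indeed, order five gives
$$\sum b_i\big((Ac)_i-c_i^2/2\big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0,$$
while $(Ac)_i=0$ at the first index with $c_i\ne0$.

### 2.2 Explicit stabilized methods and internal stability

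Define
$$P(z)=(I-zA)^{-1}\mathbf 1,\qquad q(z)=(I-zA^T)^{-1}b,\qquad G(z)=A(I-zA)^{-1},$$
and let $R(z)=1+zb^TP(z)$ be the stability function. If $hf$ at stage $j$ is replaced by $zy_{kj}+\pi_j$, with a perturbation $\pi_j$, then
$$y_{ki}=P_i(z)y_k+\sum_jG_{ij}(z)\pi_j,\qquad y_{k+1}=R(z)y_k+\sum_jq_j(z)\pi_j.$$
For nonzero weights, $Q_i=q_i/b_i$ satisfies $Q=(I-z\tilde A)^{-1}\mathbf 1$. Thus $P_i$ and $Q_i$ are the stability functions of the internal stages of the method and of its double adjoint.

Resolvent identities give
$$P-\mathbf 1=z(I-zA)^{-1}c=zG\mathbf 1,\qquad q-b=z(I-zA^T)^{-1}d=zG^Tb, \tag{6}$$
$$\sum_iq_i(z)P_i(w)=\frac{R(z)-R(w)}{z-w},\qquad \sum_ib_iP_i(z)=\sum_iq_i(z)=\frac{R(z)-1}z. \tag{7}$$
For a method of order at least two,
$$R(z)=1+z+\tfrac12z^2+z^3d^T(I-zA)^{-1}c. \tag{8}$$

Let $\beta_{s,p}$ be the largest $\beta$ for which some real polynomial $R=e^z+O(z^{p+1})$ of degree at most $s$ satisfies $|R|\le1$ on $[-\beta,0]$. A polynomial attaining it is called optimal. No explicit $s$-stage method with $p_{oc}\ge p$ has a longer stability interval. For large $s$, $\beta_{s,2}\approx0.822s^2$ [8, Sect. IV.2].

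We use two classical inequalities [6, Sect. 5.1]. By Markov's inequality, a polynomial $g$ of degree at most $s$ satisfies
$$\max_{[-\beta,0]}|g'|\le\gamma\max_{[-\beta,0]}|g|,\qquad \gamma:=2s^2/\beta. \tag{9}$$
By Schur's inequality, a sine polynomial $g$ of degree at most $s$ satisfies
$$\Big|\frac{g(\varphi)}{\sin\varphi}\Big|\le\chi(\varphi)\max|g|,\qquad \chi(\varphi):=\min\Big(s,\frac1{|\sin\varphi|}\Big). \tag{10}$$
Finally, $T_j$ and $U_j$ denote the Chebyshev polynomials of the first and second kind, and $\epsilon_0=1$, $\epsilon_j=2$ for $j\ge1$.

## 3 Stabilized methods for optimal control

### 3.1 Changing the stages of a general Runge–Kutta method

We first show how to change the weights and nodes of a method while keeping its stability function. The tool is the similarity transformation of linear systems theory, applied to (8).

Let $\mathcal I=\{1,\dots,s-2\}$ be the set of interior stages. A subscript $\mathcal I$ restricts a vector or a matrix to these indices.

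**Lemma 3.1.** *Let $(\bar A,\bar b)$ be an explicit method of order at least two with $s\ge3$ stages and arbitrary weights. Let $S$ be an invertible lower triangular matrix indexed by $\mathcal I$, and let real numbers $b_j$, $j\in\mathcal I$, be given. Put*
$$c_{\mathcal I}=S\bar c_{\mathcal I},\qquad d_{\mathcal I}=S^{-T}\bar d_{\mathcal I},\qquad c_0=0,\qquad c_{s-1}=1,$$
$$b_0=\tfrac12-\sum_{j\in\mathcal I}b_j(1-c_j),\qquad b_{s-1}=\tfrac12-\sum_{j\in\mathcal I}b_jc_j. \tag{11}$$
*If $b_{s-1}\ne0$, there is an explicit method $(A,b)$ with these $c$ and $d_{\mathcal I}$ and with the same stability function as $(\bar A,\bar b)$. It satisfies*
$$(P-\mathbf 1)_{\mathcal I}=S(\bar P-\mathbf 1)_{\mathcal I},\qquad (q-b)_{\mathcal I}=S^{-T}(\bar q-\bar b)_{\mathcal I},\qquad G_{\mathcal I}=S\bar G_{\mathcal I}S^{-1}. \tag{12}$$
*If (5) holds for $j\in\mathcal I$, then it holds for all $j$.*

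*Proof.* Set $A_{\mathcal I}=S\bar A_{\mathcal I}S^{-1}$, which is strictly lower triangular. Complete the matrix by
$$a_{s-1,j}=\frac{d_j-\sum_{i\in\mathcal I}b_ia_{ij}}{b_{s-1}}\quad(j\in\mathcal I),\qquad a_{i0}=c_i-\sum_{j\in\mathcal I}a_{ij}\quad(i\ge1).$$
This gives the prescribed $c$ and $d_{\mathcal I}$. By (11), $\sum b_i=1$ and $\sum b_ic_i=\frac12$.

Every explicit method has $c_0=d_{s-1}=0$. Hence (8) and the interior components of (6) involve only $A_{\mathcal I}$, $c_{\mathcal I}$ and $d_{\mathcal I}$. By triangularity, $G_{\mathcal I}$ involves only $A_{\mathcal I}$. This proves (12) and the equality of the stability functions.

Finally, (5) is automatic for $j=s-1$. If it holds on $\mathcal I$, it also holds for $j=0$, because both sides sum to $\frac12$ over all $j$. ∎

### 3.2 Chebyshev methods with arbitrary damping

Let $\omega_0\ge1$ and $\omega>0$, and let $r_0,\dots,r_s$ satisfy $\sum r_jT_j(\omega_0)=1$. Starting from $X_{-1}=0$ and $X_0=y_k$, consider
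$$\begin{aligned}y_{kj}&=X_j/T_j(\omega_0),\\ X_{j+1}&=\epsilon_j\big(\omega_0X_j+\omega T_j(\omega_0)hf(u_{kj},y_{kj})\big)-X_{j-1},\qquad 0\le j<s,\\ y_{k+1}&=\textstyle\sum_{j=0}^sr_jX_j.\end{aligned} \tag{13}$$
The recurrence is that of [16], and outputs formed from combinations of Chebyshev stages are used in [12]. With $x=\omega_0+\omega z$, we have $P_j=T_j(x)/T_j(\omega_0)$ and $R=\sum r_jT_j(x)$.

The double adjoint is computed by the transposed recurrence. Start from $\Pi_{s+1}=0$ and $\Pi_s=r_s\psi_{k+1}$, and set
$$\Pi_j=r_j\psi_{k+1}+\epsilon_j\big(\omega_0\Pi_{j+1}+\omega h\nabla_yH(u_{kj},y_{kj},\Pi_{j+1})\big)-\Pi_{j+2},\qquad j=s-1,\dots,0.$$
Then $\psi_k=\Pi_0$ and $b_j\psi_{kj}=\epsilon_j\omega T_j(\omega_0)\Pi_{j+1}$.

**Theorem 3.2.** *Suppose that $r_s>0$ and that*
$$\sigma_m:=r_m+r_{m+2}+r_{m+4}+\cdots\ge0,\qquad 1\le m\le s.$$
*Then (13) has positive weights, and $|P_j|,|Q_j|\le1$ on $[-2\omega_0/\omega,0]$. Moreover, $c_j>0$ for $j\ge1$ and $d_j>0$ for $j\le s-2$.*

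As in [3], the proof writes the costate stages as convex combinations of Chebyshev polynomials.

*Proof.* A perturbation $\pi_j$ changes $X_i$, for $i>j$, by $\epsilon_j\omega T_j(\omega_0)U_{i-1-j}(x)\pi_j$. We have $U_m=\sum\epsilon_lT_l$, summed over $0\le l\le m$ with $m-l$ even. Therefore
$$q_j(z)=\epsilon_j\omega T_j(\omega_0)\sum_{i>j}r_iU_{i-1-j}(x)=\epsilon_j\omega T_j(\omega_0)\sum_{l=0}^{s-1-j}\epsilon_l\,\sigma_{j+l+1}T_l(x). \tag{14}$$
All coefficients in the last sum are nonnegative, and the final one is positive. So $b_j=q_j(0)>0$, and $Q_j$ is a convex combination of the polynomials $T_l(x)/T_l(\omega_0)$. These are bounded by one for $|x|\le\omega_0$.

The last assertion follows from $c_j=P_j'(0)$, $d_j=q_j'(0)$ and $T_l'(\omega_0)>0$ for $l\ge1$. ∎

**Corollary 3.3.** *For every damping parameter $\eta\ge0$, the costate stages of the Chebyshev method ($s\ge1$) and of the RKC method ($s\ge2$) of [3] are*
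$$Q_j(z)=\frac{U_{s-1-j}(\omega_0+\omega z)}{U_{s-1-j}(\omega_0)},\qquad \omega_0=1+\frac\eta{s^2},$$
*where $\omega=T_s(\omega_0)/T_s'(\omega_0)$ and $\omega=T_s'(\omega_0)/T_s''(\omega_0)$, respectively. They are bounded by one on $[-2\omega_0/\omega,0]$.*

*Proof.* Both methods have the form (13) with $r_s>0$ and $r_j=0$ for $0<j<s$. Apply Theorem 3.2 and (14). ∎

### 3.3 A nearly optimal method of order two

Closed-form polynomials of order two with intervals of length about $0.81s^2$ are classical [15]. Here we need one that also satisfies the sign condition of Theorem 3.2.

Let $s=2n\ge8$, and let $\mu\in(0.62,0.64)$ solve
$$s^2(15\mu^3-3\mu-2)+32-27\mu=0. \tag{15}$$
The left side increases on this interval and changes sign, so $\mu$ is well defined. Put
$$a=\frac{3(1-\mu)n^2}{2(n^2-1)},\qquad W(x)=U_{n-1}(x)-\frac{2a}{n^2}\,xU_{n-1}'(x),$$
and define the coefficients $r_j$ by
$$\sum_{j=0}^sr_jT_j(x)=1-2(1-x^2)W(x)^2. \tag{16}$$

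**Theorem 3.4.** *For every even $s\ge8$, method (13) with $\omega_0=1$, $\omega=(\mu s)^{-2}$ and coefficients (16) has positive weights and $p_{oc}\ge2$. It satisfies $|R|,|P_j|,|Q_j|\le1$ on $[-\beta,0]$, where*
$$\beta=2\mu^2s^2\ge0.817s^2-3.$$

For the proof we introduce, for $1\le i\le n$,
$$l_i=2i-n-1,\qquad g_i=\frac a{n^2}(n^2-1-l_i^2),\qquad w_i=1-g_i.$$
Note that $0<g_i\le\frac32(1-\mu)\le0.57$ and $0<a<\frac23$. The sign condition comes from the next lemma.

**Lemma 3.5.** *The numbers $\rho_j=\sum_{i=1}^{n-j}w_iw_{i+j}$, with $\rho_j=0$ for $j\ge n$, satisfy $\rho_{j-1}>\rho_j$ for $1\le j\le n$.*

*Proof.* Let $k=n+1-j$ and $\Gamma_k=\sum_{i=1}^kg_ig_{k+1-i}$, with $\Gamma_0=0$. Since $w_{n+1-i}=w_i$,
$$\rho_{j-1}-\rho_j=1-2g_k+\Gamma_k-\Gamma_{k-1}.$$
Put $K=2k-1$ and $K'=2n-K\ge1$, so that $g_k=a(KK'-1)/n^2$.

Let $Z=(1+\xi)/(1-\xi)$. For $m=1,2,3,4$, the coefficient of $\xi^{k-1}$ in $Z^m/(1-\xi)$ is
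$$K,\qquad \frac{K^2+1}2,\qquad \frac{K^3+5K}6,\qquad \frac{K^4+14K^2+9}{24}.$$
Thus $g_k$ is the coefficient of $\xi^{k-1}$ in $2an^{-2}(nZ-Z^2)/(1-\xi)$. Consequently $\Gamma_k-\Gamma_{k-1}$ is that in $4a^2n^{-4}(nZ-Z^2)^2/(1-\xi)$. Expanding gives
$$\Gamma_k-\Gamma_{k-1}-\tfrac12g_k^2=\frac{a^2}{6n^4}\big(2K^3K'-3K^2-8KK'+3K'^2+6\big).$$
For $K=1$ the bracket equals $3(K'-1)^2$. For $K\ge3$ it is positive, because $2K^3K'\ge3K^2+9KK'$. Hence
$$\rho_{j-1}-\rho_j\ge1-2g_k+\tfrac12g_k^2,$$
which is positive since $g_k\le0.57<2-\sqrt2$. ∎

*Proof of Theorem 3.4.* Write $x=\cos\phi$. The function
$$D(\phi)=\sum_ie^{\mathrm il_i\phi}=\frac{\sin n\phi}{\sin\phi}$$
satisfies $D''+(n^2-1)D=-2\cot\phi\,D'$. It follows that
$$W(x)=D+\frac{2a}{n^2}\cot\phi\,D'=\sum_iw_ie^{\mathrm il_i\phi}. \tag{17}$$

*Order.* The means of $l_i^2$ and $l_i^4$ are $(n^2-1)/3$ and $(n^2-1)(3n^2-7)/15$. Hence
$$W(1)=n\mu,\qquad W'(1)=\sum_il_i^2w_i=n\Big(\frac{n^2-1}3-\frac{(1-\mu)(n^2+1)}5\Big).$$
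From (16),
$$R(z)=1+4W(1)^2\omega z+\big(2W(1)^2+8W(1)W'(1)\big)\omega^2z^2+O(z^3).$$
The coefficient of $z$ is one. The coefficient of $z^2$ is $\frac12$ exactly when $W'(1)=W(1)^3-W(1)/4$, and this equation is (15).

*Bound on $R$.* For $z\in[-\beta,0]$ we have $x\in[-1,1]$, so we must show $|\sin\phi\,W(x)|\le1$ for $0<\phi<\pi$. With $\tau=\cot\phi/n$, formula (17) becomes
$$\sin\phi\,W(x)=(1-2a\tau^2)\sin n\phi+2a\tau\cos n\phi.$$
Its square is at most $1-4a\tau^2(1-a-a\tau^2)$. This is at most one if $\tau^2\le\frac12$, because $a<\frac23$. If $\tau^2>\frac12$, the positivity of the $w_i$ gives
$$|\sin\phi\,W(x)|\le n\mu\sin\phi\le\mu/|\tau|<0.64\sqrt2<1.$$

*Weights and stages.* By (17), $W^2=\sum_j\epsilon_j\rho_j\cos2j\phi$. Since $R=1+(\cos2\phi-1)W^2$, the coefficients with odd index vanish, and
$$r_0=1+\rho_1-\rho_0,\qquad r_{2j}=\rho_{j-1}-2\rho_j+\rho_{j+1}\quad(1\le j\le n).$$
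Thus $\sigma_{2j-1}=0$, and $\sigma_{2j}=\rho_{j-1}-\rho_j>0$ by Lemma 3.5. Theorems 3.2 and 2.1 give the assertions on the weights, the stages and $p_{oc}$.

*Length of the interval.* The cubic $F(t)=15t^3-3t-2$ has a root $\mu_\infty\in(0.6392,0.64)$, and $F'\ge14.29$ on $[0.62,0.64]$. By (15), $-15.26/s^2\le F(\mu)<0$. Hence $0<\mu_\infty-\mu\le1.07/s^2$, and
$$2\mu^2s^2\ge2\mu_\infty^2s^2-4\cdot0.64\cdot1.07\ge0.817s^2-3.\qquad∎$$

For $s=10$ and $s=20$, equation (15) gives $\beta\approx79.2$ and $324.4$. The corresponding lengths in [3, Theorem 3.6] are $66$ and $266$.

### 3.4 Methods of orders two, three and four with optimal intervals

We now prescribe the stability polynomial, with no sign condition on its Chebyshev coefficients. It may be damped or undamped.

**Theorem 3.6.** *For every $\kappa>0$ there is a constant $C$ with the following property. Let $p\in\{2,3,4\}$, $s\ge\max(p,3)$ and $\beta\ge\kappa s^2$. Let $R=e^z+O(z^{p+1})$ be a real polynomial of degree at most $s$ with $|R|\le1$ on $[-\beta,0]$. Then $R$ is the stability function of an explicit $s$-stage method with positive weights, nodes in $[0,1]$ and $p_{oc}\ge p$, such that*
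$$|P_i(z)|\le C,\qquad |Q_i(z)|\le C,\qquad |G_{ij}(z)|\le Cb_j\qquad\text{for all }z\in[-\beta,0]. \tag{18}$$
*In particular, this holds for the optimal polynomials, with $\beta=\beta_{s,p}$ and an absolute constant $C$.*

The bound on $G$ controls the propagation of perturbations between stages. It holds equally for the double adjoint, whose corresponding matrix has entries $b_jG_{ji}/b_i$.

*Proof.* Let $\omega=2/\beta$ and $\gamma=\omega s^2$. By (9) and $R'(0)=1$, we have $1\le\gamma\le2/\kappa$. In this proof, $O(\cdot)$ has constants depending only on $\kappa$, and $z\in[-\beta,0]$.

*Step 1: the starting method.* Expand $R=\sum r_jT_j(1+\omega z)$, and let $(\bar A,\bar b)$ be the method (13) with $\omega_0=1$. Its weights may have either sign. We claim that, for $i,j\in\mathcal I$,
$$\bar c_j=\gamma\frac{j^2}{s^2},\qquad |\bar P_j|\le1,\qquad |\bar G_{ij}|\le\frac{2\gamma}s,\qquad |\bar q_j|\le\frac{3\gamma}s,\qquad |\bar d_j|\le\frac{3\gamma^2}s. \tag{19}$$
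The first three statements follow from $\bar P_j=T_j(1+\omega z)$ and $\bar G_{ij}=2\omega U_{i-1-j}(1+\omega z)$ for $i>j$.

For the fourth, put $1+\omega z=\cos\phi$, $1+\omega w=\cos\theta$ and $\varphi_\pm=(\theta\pm\phi)/2$. Then (7) reads
$$\sum_j\bar q_j(z)\cos j\theta=\omega\,\frac{\sum_kr_k\sin k\varphi_+\sin k\varphi_-}{\sin\varphi_+\sin\varphi_-}.$$
For all real $\varphi_\pm$, the numerator is half the difference of two values of $R$ on $[-\beta,0]$, so it is bounded by one. Applying (10) in each variable bounds the right side by $\omega\chi(\varphi_+)\chi(\varphi_-)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$|\bar q_j(z)|\le\frac\omega\pi\int_0^{2\pi}\chi(\varphi_+)\chi(\varphi_-)\,d\theta\le\frac{4\omega}\pi\int_0^{\pi/2}\chi^2\le\frac{4\omega}\pi\Big(s+\cot\frac1s\Big)\le\frac{3\gamma}s.$$
The bound on $\bar d_j=\bar q_j'(0)$ follows from (9).

*Step 2: reduction.* We shall apply Lemma 3.1 with positive interior weights such that
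$$b_0,\ b_{s-1}\ge\tfrac1{40},\qquad \sum_j|S_{ij}|=O(1),\qquad \sum_i|(S^{-1})_{ij}|=O(sb_j). \tag{20}$$
These properties imply (18), as we now check.

For interior indices, (18) follows from (12) and (19). We have $P_0=Q_{s-1}=1$. Since $|(R-1)/z|\le\gamma$, the second identity in (7) bounds $P_{s-1}$ and $Q_0$. By (6) and (9), it follows that
$$\sum_ib_iG_{ij}=b_j\frac{Q_j-1}z=O(b_j),\qquad \sum_jG_{ij}=\frac{P_i-1}z=O(1).$$
The first relation bounds $G_{s-1,j}$ for $j\in\mathcal I$, and the second then bounds $G_{i0}$. The remaining entries of $G$ vanish.

For $p=2$, take $S=\gamma^{-1}I$ and $b_j=1/(12s)$. Then $c_j=j^2/s^2$ on $\mathcal I$ and $b_0,b_{s-1}\ge\frac5{12}$, so this case is complete. From now on, $p\ge3$.

*Step 3: nodes and weights.* By (8), $\sum_{\mathcal I}\bar c_j\bar d_j=\frac16$. In Steps 3 and 4, the ranges $j<m$, $j>m$ and so on are taken within $\mathcal I$. Let $m\in\mathcal I$ be the largest index with
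$$\sum_{j\ge m}\bar c_j\bar d_j\ge\tfrac1{12},$$
and put $\Lambda=36\gamma^2$. By maximality and (19),
$$\tfrac1{12}<\sum_{j\le m}\bar c_j\bar d_j\le3\gamma^2\bar c_m,$$
so $1/\Lambda\le\bar c_m\le\gamma$.

For $j\in\mathcal I\setminus\{m\}$, choose
$$b_j=\frac1{12s},\qquad c_j=\begin{cases}\bar c_j/\gamma,&j<m,\\ 1-12s|\bar d_j|/\Lambda,&j>m.\end{cases}$$
These nodes lie in $[0,1]$ by (19). We complete them to a quadrature rule by perturbing Simpson's rule. Let
$$\mathcal L(g)=\int_0^1g(t)\,dt-\sum_{j\in\mathcal I\setminus\{m\}}b_jg(c_j),\qquad v=\mathcal L\big(t^2(1-t)\big),\qquad v'=\mathcal L\big(t(1-t)^2\big).$$
The two cubics take values in $[0,\frac4{27}]$, and the subtracted weights total at most $\frac1{12}$. Hence $v,v'\in[\frac{23}{324},\frac1{12}]$. Set
$$c_m=\frac v{v+v'},\qquad b_m=\frac{(v+v')^3}{vv'},\qquad d_j=b_j(1-c_j)\quad(j\in\mathcal I).$$
Both $b_mc_m=(v+v')^2/v'$ and $d_m=(v+v')^2/v$ lie in $[\frac14,\frac9{23}]$. Therefore the end weights (11) satisfy
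$$b_0,\ b_{s-1}\ge\tfrac12-\tfrac1{12}-\tfrac9{23}>\tfrac1{40}.$$
By construction, the rule integrates $t$, $1-t$, $t^2(1-t)$ and $t(1-t)^2$ exactly. It is therefore exact for cubics. In particular, $\sum_{\mathcal I}c_jd_j=\frac16$.

*Step 4: the matrix $S$.* Put
$$\Delta=\sum_{j\ge m}\bar c_j\bar d_j-\sum_{j>m}c_jd_j.$$
The second sum lies in $[0,\frac1{48}]$, so $\frac1{16}\le\Delta\le3\gamma^3$. Define
$$\begin{aligned}S_{jj}&=1/\gamma,&S_{mj}&=(\bar d_j-d_j/\gamma)/d_m&&(j<m),\\ S_{jj}&=\pm\Lambda,&S_{jm}&=(c_j-S_{jj}\bar c_j)/\bar c_m&&(j>m),\\ S_{mm}&=\Delta/(\bar c_md_m),\end{aligned}$$
and let all other entries vanish. For $j>m$ the sign is that of $\bar d_j$, and is positive if $\bar d_j=0$.

The equations $S\bar c_{\mathcal I}=c_{\mathcal I}$ and $S^Td_{\mathcal I}=\bar d_{\mathcal I}$ hold by definition in every component other than $m$. In component $m$,
$$d_m(S\bar c_{\mathcal I})_m=\Delta+\sum_{j<m}(\bar c_j\bar d_j-c_jd_j)=\tfrac16-\sum_{j\ne m}c_jd_j=c_md_m,$$
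$$\bar c_m(S^Td_{\mathcal I})_m=\Delta+\sum_{j>m}(c_jd_j-\bar c_j\bar d_j)=\bar c_m\bar d_m.$$
Lemma 3.1 thus gives a method with stability function $R$ that satisfies (5). By Lemma 2.2, $p_{oc}\ge p$.

It remains to verify the bounds on $S$ in (20). All entries of $S$ are $O(1)$, its diagonal entries are bounded away from zero, and $S_{mj}=O(1/s)$ for $j<m$. Every row other than row $m$ has at most two nonzero entries. This bounds the row sums.

With $e_j$ the unit vectors, the columns of $S^{-1}$ are
$$S^{-1}e_j=\frac{e_j}{S_{jj}}\quad(j>m),\qquad S^{-1}e_m=\frac1{S_{mm}}\Big(e_m-\sum_{i>m}\frac{S_{im}}{S_{ii}}e_i\Big),$$
$$S^{-1}e_j=\gamma\big(e_j-S_{mj}S^{-1}e_m\big)\quad(j<m).$$
Their $\ell^1$ norms are $O(1)$, $O(s)$ and $O(1)$, respectively. Since $b_m\ge\frac14$ and the other interior weights equal $1/(12s)$, this proves (20).

Finally, Lemma 3.10 below, whose proof is independent of this theorem, gives $\beta_{s,p}\ge\beta_{s,4}\ge2\lfloor s/4\rfloor^2$ for large $s$. As $\beta_{s,p}>0$ for all $s\ge p$, one value of $\kappa$ serves for all the optimal polynomials. ∎

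**Remark 3.7.** The constant in Theorem 3.6 cannot be replaced by one. By (7), positive weights and stages bounded by one force $|R'|\le1$ on $[-\beta,0]$. For $s=p=4$ we have $\beta_{4,4}>2.7$ and $R'(-2.7)<-1.3$.

**Remark 3.8.** The methods retain a short recurrence. Let $F_j=f(u_{kj},y_{kj})$ and $(D_j)_{j\in\mathcal I}=S^{-1}(F_j-F_0)_{j\in\mathcal I}$. The interior stages are $y_{kj}=y_k+(SZ)_j$, where
$$Z_0=0,\qquad Z_1=\omega hF_0,\qquad Z_{j+1}=2Z_j-Z_{j-1}+2\omega h(F_0+D_j).$$
The last stage is determined by $\sum b_i(y_{ki}-y_k)=h\sum d_jF_j$. Since $S$ is diagonal apart from one row and one column, a forward step needs $O(s)$ vector operations and a fixed number of working vectors.

### 3.5 Order four with stages bounded by one

On a shorter interval, the bound one can be kept at order four.

**Theorem 3.9.** *There are $\kappa_0>0$ and $s_0$ such that, for every $s\ge s_0$, some explicit $s$-stage method has positive weights, $p_{oc}=4$, and $|R|,|P_j|,|Q_j|\le1$ on $[-\kappa_0s^2,0]$.*

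We first need a damped building block. Its stability polynomial combines $T_0,T_n,\dots,T_{4n}$, an ansatz due to O'Sullivan [13]. Write $\langle z\rangle=\min(1,|z|)$.

**Lemma 3.10.** *There are $\delta>0$ and $n_0$ such that, for $n\ge n_0$, some $4n$-stage method (13) with $\omega=n^{-2}$, all $r_j\ge0$ and $r_{4n}>0$ has a stability function satisfying*
$$R_0(z)=e^z+O(z^5),\qquad |R_0(z)|\le e^{-\delta\langle z\rangle}\quad\text{on }[-2n^2,0].$$

*Proof.* Let $\omega_0=1+\eta/n^2$ and
$$R_0=\sum_{k=0}^4\nu_k\tau_k,\qquad \tau_k(z)=\frac{T_{kn}(\omega_0+z/n^2)}{T_{kn}(\omega_0)}.$$
As $(n,\eta)\to(\infty,0)$, $\tau_k(z)\to\cosh(k\sqrt{2z})$ locally uniformly in $\mathbb C$. The linear system $R_0^{(l)}(0)=1$, $0\le l\le4$, therefore converges, after scaling its rows, to the nonsingular Vandermonde system
$$\Big(\sum_k\nu_kk^{2l}\Big)_{l=0}^4=(1,1,3,15,105).$$
Its solution is $(\frac{115}{288},\frac{29}{60},\frac{13}{120},\frac{11}{1260},\frac1{3360})$. So we can fix $\eta>0$ and $n_0$ such that all $\nu_k\ge\frac1{4000}$ for $n\ge n_0$.

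We have $T_n'\ge n^2$ on $[1,\infty)$ and $T_n(\omega_0)\le\cosh\sqrt{2\eta}$. Hence, on $[-2n^2,0]$,
$$|\tau_1(z)|\le1-\frac{\min(\eta,|z|)}{\cosh\sqrt{2\eta}}.$$
The other $\tau_k$ are bounded by one and $\sum\nu_k=1$, which gives the estimate. ∎

*Proof of Theorem 3.9.* We compose $M$ steps of size $h/M$ of the method in Lemma 3.10, and then rescale the stages. The composition $(\bar A,\bar b)$ has $s=4nM$ stages. Its stability function $R(z)=R_0(z/M)^M=e^z+O(z^5)$ is bounded by one on $[-\beta,0]$, where $\beta=2n^2M$.

Below, $o(1)$ refers to $M\to\infty$ and is uniform in $n\ge n_0$, in the stage index, and in $z\in[-\beta,0]$.

*Step 1: the composition.* Mark the quantities of the building block by a superscript $0$. For $j=4n\ell+i$ with $0\le i<4n$,
$$\bar b_j=b_i^0/M,\qquad \bar P_j(z)=(R_0^\ell P_i^0)(z/M),\qquad \bar Q_j(z)=(R_0^{M-1-\ell}Q_i^0)(z/M).$$
By Theorem 3.2, these weights are positive and these polynomials are bounded by one. By (9), the first and second derivatives of $R_0$, $P_i^0$ and $Q_i^0$ are bounded by $16$ and $256$ on $[-2n^2,0]$.

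Put $t_j=(\ell+\frac12)/M$ and $\bar e_j=\bar d_j/\bar b_j$. Then $\bar c_j,\bar e_j>0$ for $j\in\mathcal I$, and
$$\bar c_j=t_j+o(1),\qquad \bar e_j=1-t_j+o(1),\qquad 1-\bar P_j,\ 1-\bar Q_j\in[0,16\langle z\rangle]. \tag{21}$$
Furthermore,
$$\bar P_j=e^{t_jz}+o(1)\langle z\rangle\ \text{ if }t_j\ge\tfrac13,\qquad \bar Q_j=e^{(1-t_j)z}+o(1)\langle z\rangle\ \text{ if }t_j\le\tfrac23. \tag{22}$$

To prove (22), fix $B\ge1$. On $[-B,0]$, the derivative bounds give
$$R_0(z/M)=1+z/M+O(M^{-2}),\qquad R_0'(z/M)=1+O(M^{-1}),\qquad P_i^0(z/M)=1+O(M^{-1}).$$
So $\bar P_j-e^{t_jz}$, which vanishes at zero, tends to zero uniformly on $[-B,0]$ together with its derivative. For $z\le-B$, $t_j\ge\frac13$ and $M\ge\max(B,6)$, we have $|\bar P_j|\le e^{-\delta B/4}$ and $e^{t_jz}\le e^{-B/3}$. Since $B$ is arbitrary, the first statement follows. The second is proved in the same way.

*Step 2: new nodes and weights.* For $j\in\mathcal I$, set
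$$c_j=\begin{cases}\bar c_j,&t_j<\frac13,\\ \frac14+\frac12t_j+\theta,&\frac13\le t_j\le\frac23,\\ 1-\bar e_j,&t_j>\frac23,\end{cases}$$
where $\theta$ solves the linear equation
$$\sum_{j\in\mathcal I}\bar c_j\bar d_j\big(c_j-\tfrac12\big)=0. \tag{23}$$
The weights $\bar b_j$ of each substep total $1/M$, so by (21) this sum is a Riemann sum up to $o(1)$. For $\theta=0$ it tends to zero, by symmetry under $t\mapsto1-t$. The coefficient of $\theta$ tends to $\int_{1/3}^{2/3}t(1-t)\,dt>0$. Thus $\theta=o(1)$, and $c_j\in(0,1)$ for large $M$.

Define
$$\alpha_j=\frac{c_j}{\bar c_j},\qquad \tilde\alpha_j=\frac{1-c_j}{\bar e_j},\qquad b_j=\frac{\bar b_j}{\alpha_j\tilde\alpha_j},\qquad S=\operatorname{diag}(\alpha_j).$$
Then $d_j=\bar d_j/\alpha_j=b_j(1-c_j)$ and $b_jc_j(1-c_j)=\bar c_j\bar d_j$. With the end weights (11), the rule integrates $t$ and $1-t$ exactly. By (8) and (23), it also integrates $t(1-t)$ and $t(1-t)(t-\frac12)$ exactly. Lemmas 3.1 and 2.2 will therefore give order four, once $b_0,b_{s-1}>0$ is shown in Step 4.

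*Step 3: interior stages.* Formula (12) becomes
$$1-P_j=\alpha_j(1-\bar P_j),\qquad 1-Q_j=\tilde\alpha_j(1-\bar Q_j).$$
If $t_j<\frac13$, then $\alpha_j=1$. Otherwise $0<\alpha_j\le\frac54+o(1)$, and $0\le1-\bar P_j\le1+o(1)$ by (22). In both cases $1-P_j\in[0,2]$ for large $M$. Replacing $t_j$ by $1-t_j$ gives $1-Q_j\in[0,2]$.

*Step 4: end stages.* Let
$$E(z)=1-\frac{R(z)-1}z-\sum_{j\in\mathcal I}b_j\alpha_j(1-\bar P_j).$$
Then $-E'(0)=b_{s-1}$. If this number is nonzero, (7) gives $E=b_{s-1}(1-P_{s-1})$. Applying (7) to the composition instead gives
$$E=\bar b_{s-1}(1-\bar P_{s-1})+\sum_{j\in\mathcal I}\bar b_j(1-\tilde\alpha_j^{-1})(1-\bar P_j).$$
Here $\bar b_{s-1}\le1/M$. The factor $1-\tilde\alpha_j^{-1}$ is $o(1)$ outside the middle third, and equals $\tau/(1-\tau)+o(1)$ when $t_j=\frac12+\tau$ with $|\tau|\le\frac16$.

The functions $t\mapsto(1-e^{tz})/\langle z\rangle$ are bounded and Lipschitz on $[\frac13,\frac23]$, uniformly in $z<0$. Hence (21) and (22) yield
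$$E(z)=\int_{-1/6}^{1/6}\frac\tau{1-\tau}\big(1-e^{(1/2+\tau)z}\big)\,d\tau+o(1)\langle z\rangle.$$
With $e_\pm=e^{(1/2\pm\tau)z}$, the integral equals
$$\int_0^{1/6}\frac{\tau^2}{1-\tau^2}\Big[2-e_+-e_-+\frac{e_--e_+}\tau\Big]d\tau.$$
The bracket is at least $2(1-e^{z/3})\ge\frac12\langle z\rangle$ and at most $2+2|z|e^{z/3}<5$. Its derivative at $z=0$ is $-3$.

Put $J=\int_0^{1/6}\tau^2(1-\tau^2)^{-1}d\tau>0$. Dividing the expansion of $E$ by $|z|$ and letting $z\to0$ gives $b_{s-1}=3J+o(1)$. For large $M$ we conclude that $b_{s-1}>0$ and
$$0\le E\le5J+o(1)\le2b_{s-1}.$$
Thus $|P_{s-1}|\le1$.

The construction and the estimates (21)–(22) are symmetric under exchanging $(t_j,c_j,\bar c_j,\alpha_j,\bar P_j,\theta)$ with $(1-t_j,1-c_j,\bar e_j,\tilde\alpha_j,\bar Q_j,-\theta)$ and the last stage with the first. The same argument therefore gives $b_0>0$ and $|Q_0|\le1$. Also $P_0=Q_{s-1}=1$.

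Now fix such an $M$. This proves the theorem for $s=4nM$, $n\ge n_0$. For intermediate values of $s$, split a stage into identical copies that share its weight and its column of $A$ equally. This preserves the stage polynomials and the hypotheses of Lemma 2.2, so $\kappa_0=1/(32M)$ works. The order is exactly four by Remark 2.3. ∎

## 4 Convergence and a linear quadratic stiff test problem

For fixed $s$, Theorem 2.1 shows that the methods of Theorems 3.4, 3.6 and 3.9 converge with their stated orders near every smooth coercive local minimizer of (1). The error constant in that theorem may depend on the stiffness.

The internal stability bounds remove this dependence for the model problem
$$\min_u\ \frac12|y(T)-y^*|^2+\frac\alpha2\int_0^T|u|^2dt;\qquad \dot y=Ly+u,\quad y(0)=y^0, \tag{24}$$
where $\alpha>0$ and $L$ is symmetric and negative semidefinite. The integral is treated as an additional state, and is thus discretized by $h\sum_{k,i}b_i|u_{ki}|^2$.

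**Theorem 4.1.** *Consider an explicit $s$-stage method with positive weights and $p_{oc}\ge p$, where $2\le p\le4$. Assume that $|R|\le1$ and $|Q_i|\le C$ on $[-\beta,0]$, with $\beta\ge\kappa s^2$. If $h\|L\|\le\beta$, the discretization of (24) has a unique minimizer, and*
$$\max_k\big(|y_k-y(t_k)|+|\psi_k-\psi(t_k)|\big)\le C'h^p\big(|L^py^0|+|L^py^*|\big).$$
*The constant $C'$ depends only on $C$, $\kappa$, $\alpha$ and $T$.*

*Proof.* The discrete cost is a positive definite quadratic function of the controls, so it has a unique minimizer. By orthogonal diagonalization we may assume $L=\lambda\le0$. Put $z=h\lambda$ and $V=\sum b_iQ_i^2$.

The optimality conditions give $u_{ki}=-Q_i(z)\psi_{k+1}/\alpha$ and $y_{k+1}=Ry_k-\frac h\alpha V\psi_{k+1}$. Hence
$$\psi_k=R^{N-k}\,\frac{R^Ny^0-y^*}{1+\frac h\alpha V\sum_{j<N}R^{2j}},\qquad y_k=R^ky^0-\frac h\alpha V\sum_{j<k}R^{k-1-j}\psi_{j+1}. \tag{25}$$
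The exact solution satisfies the same formulas with $R$ replaced by $e^z$ and $V$ by $V_*(z)=\int_0^1e^{2tz}dt$.

Write $V=2\sum b_iQ_i-1+\sum b_i(Q_i-1)^2$. By (7), as $z\to0$,
$$V=2\,\frac{R-1}z-1+z^2\sum b_i\tilde c_i^2+2z^3\sum b_i\tilde c_ia_{ij}\tilde c_j+O(z^4).$$
By Theorem 2.1, $V$ agrees with $V_*=1+z+\frac23z^2+\frac13z^3+\cdots$ through degree $p-1$.

Repeated use of (9) gives $|R^{(p+1)}|\le\gamma^{p+1}$ and $|V^{(p)}|\le(4\gamma)^pC^2$, where $\gamma\le2/\kappa$. Taylor's theorem then yields, on all of $[-\beta,0]$,
$$|R-e^z|\le C_1|z|^{p+1},\qquad |V-V_*|\le C_1|z|^p,$$
with $C_1$ depending only on $C$ and $\kappa$. Since $|R|\le1$, for all $k$ and $z<0$,
$$|R^k-e^{kz}|\le\min\Big(2,\frac{|R-e^z|}{1-e^z}\Big)\le2\max(1,C_1)\,|z|^p.$$

In (25), the powers of $R$ and the factor $V$ are uniformly bounded, the denominator is at least one, and $hN=T$. The same holds for the exact solution. So the error in each mode is at most a constant times $|h\lambda|^p(|y^0|+|y^*|)$. Summing the squares over the modes completes the proof. ∎

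The hypotheses hold uniformly in $s$ for the methods of Theorems 3.4 and 3.9, and for the optimal methods of Theorem 3.6. For (24) with $|L^4y^0|+|L^4y^*|$ bounded, they therefore provide order four uniformly in the stiffness and the dimension, with $O(1+\sqrt{h\|L\|})$ stages per step when $p=4$ is chosen in Theorem 3.6 or Theorem 3.9 is used.
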